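\documentclass[11pt]{article}

\usepackage{mathtools, amssymb, amsmath, amsfonts, amsthm, tikz}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=red}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\supp}{supp}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{^{(#1)}}

\begin{document}
\title{Linear $k$-PIR codes in characteristic $p$ have optimal redundancy $\Theta(n^{1/p})$ for fixed $k\ge 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-PIR code stores $n$ information symbols so that each of them can be read from $k$ disjoint sets of codeword symbols. A $k$-batch code provides disjoint sets for any multiset of $k$ requests. For linear codes and $k\ge 3$, redundancy $\Omega(\sqrt n)$ is known to be necessary if the encoding is systematic or the code is binary, and Li and Wootters raised this to $\Omega(\sqrt{nk})$ for systematic batch codes. We show that the exponent for general linear PIR codes is set by the characteristic of the field. For every fixed $k\ge3$ and every field of characteristic $p>0$, the optimal redundancy of a linear $k$-PIR code is $\Theta(n^{1/p})$, with constants depending only on $p$ and $k$. In characteristic zero or greater than $n$, we construct linear $k$-PIR codes with redundancy $2^{O(\sqrt{\log n\log k})}$ for $3\le k\le n$. In the same range of $k$, we prove that every linear $k$-batch code in characteristic $p$ has redundancy $\Omega(n^{1/p}k^{1-1/p})$. For $p=2$ this removes the systematic assumption from the Li--Wootters bound. Our codes come from the lattice of subspaces over a second field, of a different characteristic.
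\end{abstract}

\section{Introduction}

This paper concerns the redundancy of two closely related kinds of codes with locality, \emph{PIR codes} and \emph{batch codes}. For any fixed number of requests, we determine the optimal redundancy of linear PIR codes over every finite field, up to a constant factor.

Batch codes were defined by Ishai, Kushilevitz, Ostrovsky and Sahai \cite{IKOS04} to spread read requests over many servers. Such a code encodes $n$ symbols into $N$ symbols so that any $k$ requests, repeated or not, can be answered from disjoint parts of the codeword. PIR codes, defined by Fazeli, Vardy and Yaakobi \cite{FVY15}, need only handle $k$ requests for the same symbol. This suffices to run a linear $k$-server private information retrieval protocol on a coded database in place of $k$ replicas. In both settings the cost is the \emph{redundancy} $N-n$.

\begin{definition}\label{def:codes}
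Let $\F$ be a field. A \emph{linear code} is an injective linear map $C:\F^n\to\F^N$. A set $R\subseteq[N]$ is a \emph{recovery set} for $i\in[n]$ if $x_i$ is a function of $C(x)|_R$. The code \emph{serves} a multiset $\{i_1,\dots,i_k\}$ of indices if there are pairwise disjoint sets $R_1,\dots,R_k$ such that each $R_j$ is a recovery set for $i_j$. It is a \emph{$k$-batch code} if it serves every multiset of size $k$, and a \emph{$k$-PIR code} if it serves every multiset consisting of $k$ copies of one index. It is \emph{systematic} if $C(x)_i=x_i$ for all $i\in[n]$.
\end{definition}

\begin{remark}[The encoding matters]
Every subspace of $\F^N$ has a systematic encoding once the coordinates are reordered. However, a change of encoding replaces $x_1,\dots,x_n$ by other linear forms, and these need not have disjoint recovery sets. So one cannot assume in Definition~\ref{def:codes} that $C$ is systematic. Our batch codes are the primitive multiset batch codes of \cite{IKOS04}.
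\end{remark}

Let $\rho_\F(n,k)$ be the least redundancy of a linear $k$-PIR code over $\F$ with $n$ information symbols. A single parity symbol handles $k=2$. For every fixed $k\ge3$, redundancy $O(\sqrt n)$ is enough \cite{FVY15}.

A matching lower bound of $\Omega(\sqrt n)$ is known in two cases: for binary codes \cite{RV16}, and for systematic codes over any field \cite{Woo16}. Li and Wootters \cite{LW21} proved that systematic linear $k$-batch codes need redundancy $\Omega(\sqrt{Nk})$, and they noted that each of the three bounds rests on one of these two assumptions. It is natural to guess that the assumptions are only artifacts of the proofs. Our main result shows that they are not, and gives the correct answer without them.

\begin{theorem}\label{thm:main}
For every prime $p$ there is a constant $\kappa_p$ such that, for every field $\F$ of characteristic $p$, all $n\ge1$ and all $k\ge3$,
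\[
  n^{1/p}\ \le\ \rho_\F(n,k)\ \le\ \kappa_p\,k^p\,n^{1/p}.
\]
\end{theorem}

Thus, for fixed $p$, the optimal redundancy is $\Theta(n^{1/p})$ when $k$ is fixed and $n^{1/p+o(1)}$ when $k=n^{o(1)}$. See Figure~\ref{fig:main}. In particular, for every $\varepsilon>0$ there is a fixed finite field over which redundancy $O_k(n^\varepsilon)$ suffices. If the characteristic is zero or large, no polynomial lower bound holds at all.

\begin{theorem}\label{thm:large}
Let $3\le k\le n$, and let $\F$ have characteristic zero or greater than $n$. Then
\[
  \rho_\F(n,k)\ \le\ 12k^2\cdot 4^{\sqrt{\log n\cdot\log (2k)}}\ =\ 2^{O(\sqrt{\log n\log k})}.
\]
\end{theorem}

In characteristic zero there is again an exact exponent once we limit the number of different coefficients that a decoder may use. Define $\rho\ind{\nu}_\F(n,k)$ in the same way as $\rho_\F(n,k)$, but require each of the $k$ recoveries of each $x_i$ to be a linear combination of codeword symbols whose coefficients take at most $\nu$ distinct nonzero values.

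\begin{theorem}\label{thm:values}
Let $\F$ have characteristic zero. For all $n,\nu\ge1$ and $k\ge3$,
\[
  n^{1/(\nu+1)}-1\ \le\ \rho\ind{\nu}_\F(n,k)\ \le\ 3(2k)^{\nu+1}\,n^{1/(\nu+1)}.
\]
\end{theorem}

Finally, the lower bound of Theorem~\ref{thm:main} grows polynomially with $k$ when arbitrary batches must be served.

\begin{theorem}\label{thm:batch}
Let $\F$ have characteristic $p>0$ and let $3\le k\le n$. Every linear $k$-batch code over $\F$ with $n$ information symbols, systematic or not, has redundancy at least $\frac1{21}\,n^{1/p}k^{1-1/p}$.
\end{theorem}

Either $N\le 2n$ or the redundancy is at least $N/2$. So the case $p=2$ gives the $\Omega(\sqrt{Nk})$ bound of \cite{LW21} for all linear codes of characteristic two.

Two questions are not settled here. First, our constructions are PIR codes, and we do not claim that Theorem~\ref{thm:batch} is tight for batch codes. It is tight in both $n$ and $k$ for the weaker property that its proof uses (Remark~\ref{rem:tight}). Second, in characteristic zero with unrestricted coefficients, our lower bound is only logarithmic (Remark~\ref{rem:log}).

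\begin{figure}
\begin{center}
\begin{tikzpicture}[xscale=0.75, yscale=8]
\draw[->] (1,0) -- (14.2,0);
\draw[->] (1,0) -- (1,0.6);
\node[anchor=west] at (14.2,0) {$p$};
\node[anchor=south] at (1,0.6) {$\lim_{n\to\infty}\log_n\rho_\F(n,k)$};
\node[anchor=east] at (0.9,0.5) {$\frac12$};
\node[anchor=east] at (0.9,0.3333) {$\frac13$};
\node[anchor=east] at (0.9,0.2) {$\frac15$};
\node[anchor=east] at (0.9,0) {$0$};
\draw[blue,dashed] (1,0.5) -- (14,0.5);
\node[blue,anchor=south] at (9,0.5) {\footnotesize Systematic codes \cite{FVY15,Woo16}};
\foreach \x/\y in {2/0.5, 3/0.3333, 5/0.2, 7/0.1429, 11/0.0909, 13/0.0769}{
  \draw[dotted] (\x,0) -- (\x,\y);
  \node[circle,fill=red,inner sep=1.8pt] at (\x,\y) {};
  \node[anchor=north] at (\x,0) {$\x$};
}
\node[anchor=south] at (2.3,0.505) {\footnotesize\cite{RV16}};
\node[red] at (7.5,0.25) {Theorem~\ref{thm:main}};
\end{tikzpicture}
\end{center}
\caption{The exponent of the optimal redundancy of linear $k$-PIR codes in characteristic $p$, for fixed $k\ge3$. The dashed line is the exponent for systematic codes. The dots are the exponents for all linear codes, previously known for the binary field.}
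\label{fig:main}
\end{figure}

\subsection{Related work}

\paragraph{Prior constructions and lower bounds.}
The following bounds on the redundancy of linear codes are the closest to ours.
\begin{itemize}
\item PIR codes exist with redundancy $O(\sqrt n)$ for fixed $k$ \cite{FVY15}, and $O(k\sqrt n)$ for $k\le\sqrt n$ (see \cite{AY17}). Lifted codes improve the dependence on $k$ in some ranges \cite{LW19,HKLW21}, while staying above $\sqrt n$.
\item Batch codes exist with redundancy $O(\sqrt n\log n)$ for fixed $k$ \cite{VY16}, and $\tilde O(k^{3/2}\sqrt n)$ for $k=n^\varepsilon$ with $\varepsilon<1/3$ \cite{PV19}.
\item For $k\ge 3$, PIR codes that are binary or systematic need redundancy $\Omega(\sqrt n)$ \cite{RV16,Woo16,KVW22}.
\item For $k\ge 3$, systematic batch codes need redundancy $\Omega(\sqrt{Nk})$ \cite{LW21}. Alrabiah and Guruswami \cite{AG21} gave a second proof using polynomials. Kong and Elishco \cite{KE23} treated batches with a limited number of distinct requests.
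\end{itemize}
Skachek's survey \cite[Section~10, Question~4]{Ska16} asks whether non-systematic batch or PIR codes can have better parameters than systematic ones. Theorems~\ref{thm:main} and~\ref{thm:large} show that for linear PIR codes the gap can be any polynomial, or larger. For nonlinear codes, which we do not consider, see \cite{HL22}.

\paragraph{Sources of the techniques.}
Multiplying dual codewords is the method of \cite{RV16,Woo16}. Counting dimensions in a tensor power of order $O(k)$ is the method of \cite{LW21}, and \cite{AG21} phrases it with polynomials. Theorem~\ref{thm:batch} combines these ideas with the Frobenius map.

Our construction has a dimension parameter $d$. For $d=2$ it is the familiar code whose parity checks are lines in a plane. The general case was suggested by the interpolation categories of Deligne \cite{Del07} and Knop \cite{Kno07}, in which relations are composed with multiplicities. Lemma~\ref{lem:mobius} is a computation of the kind that Gaschütz \cite{Gas59} used to count generating tuples of groups. The proofs use no results from these three works.

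\subsection{Preliminaries}

\paragraph{Basic notation.}
We write $[N]=\{1,\dots,N\}$, and logarithms are in base two unless marked otherwise. For a finite set $\Omega$, we view vectors in $\F^\Omega$ as functions on $\Omega$. Products and powers of vectors are taken coordinatewise, $\supp(a)$ is the set where $a$ is nonzero, and $\langle a,b\rangle=\sum_j a_jb_j$. The notation $W\le U$ means that $W$ is a subspace of $U$, and $\one[\cdot]$ is the indicator of a condition. The alphabet is always $\F$. A second field $\F_q$ is used only to index coordinates.

\paragraph{Dual codes.}
The dual code $C^\perp\le\F^N$ consists of the vectors orthogonal to every codeword, and its dimension is the redundancy. Call $a\in\F^N$ a \emph{recovery vector} for $i$ if $\langle a,C(x)\rangle=x_i$ for all $x$. The recovery vectors for $i$ form a coset of $C^\perp$. Any choice of one recovery vector for each $i\in[n]$ is linearly independent. The next lemma is standard.

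\begin{lemma}\label{lem:recovery}
A set $R$ is a recovery set for $i$ if and only if it contains the support of a recovery vector for $i$.
\end{lemma}
\begin{proof}
If $R$ is a recovery set, then $C(x)|_R=0$ forces $x_i=0$. Hence the linear form $x_i$ is a linear combination of the forms $C(x)_j$ with $j\in R$, and the coefficients form a recovery vector. The converse is immediate.
\end{proof}

We will design the dual code first and choose the information symbols afterwards. Given $V\le\F^\Omega$, call $a\in\F^\Omega$ \emph{$k$-available over $V$} if the coset $a+V$ contains vectors $a\ind1,\dots,a\ind k$ with pairwise disjoint supports. We call these vectors \emph{witnesses} for $a$. They are allowed to be zero, so availability is preserved when $a$ and $V$ are restricted to a subset of $\Omega$.

\begin{lemma}\label{lem:build}
Suppose that $\F^\Omega$ is spanned by $V$ together with a set $\mathcal A$ of vectors that are $k$-available over $V$. For every $n$ with $1\le n\le|\Omega|-\dim V$, there is a linear $k$-PIR code with $n$ information symbols and redundancy at most $\dim V$. The $k$ disjointly supported recovery vectors of each symbol are restrictions of the witnesses of a member of $\mathcal A$.
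\end{lemma}
\begin{proof}
Deleting a coordinate from all vectors preserves the spanning hypothesis and does not increase $\dim V$. It lowers $|\Omega|-\dim V$ by zero or one. After deleting enough coordinates we may assume that $|\Omega|-\dim V=n$.

Pick $a_1,\dots,a_n\in\mathcal A$ that form a basis of $\F^\Omega/V$. The map $V^\perp\to\F^n$ given by $c\mapsto(\langle a_i,c\rangle)_{i\in[n]}$ is injective, since a vector in its kernel is orthogonal to all of $\F^\Omega$. As $\dim V^\perp=n$, it is a bijection. Let $C$ be its inverse. Every vector in $a_i+V$ is a recovery vector for $i$, and this includes the $k$ witnesses for $a_i$.
\end{proof}

\paragraph{Subspace lattices.}
Let $\binom mj_q$ be the number of subspaces of codimension $j$ in $\F_q^m$. We need two classical facts (see \cite[Chapters~1 and~3]{Sta12}). The first is the $q$-binomial theorem,
\begin{equation}\label{eq:qbin}
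  \sum_{j=0}^m\binom mj_q q^{\binom j2}T^j=\prod_{j=0}^{m-1}(1+q^jT).
\end{equation}
The second is Möbius inversion. Let $f$ be an integer-valued function on the subspaces of a finite-dimensional space $U$ over $\F_q$. Then $f(K)=\sum_{W\le K}\alpha_W$ for all $K\le U$, where
\begin{equation}\label{eq:mobius}
  \alpha_W=\sum_{K\le W}(-1)^{\dim (W/K)}\,q^{\binom{\dim (W/K)}2}f(K).
\end{equation}

\begin{lemma}\label{lem:mobius}
Let $U$ have dimension $s\ge2$ over $\F_q$, and let $Z\le U$ have codimension two. There are integers $(\alpha_W)_{W\le U}$ such that
\[
  |K|\cdot\one[K\le Z]=\sum_{W\le K}\alpha_W\quad\text{for all }K\le U,
  \qquad\text{and}\qquad
  \alpha_U=q^{s-1}\prod_{j=1}^{s-2}(1-q^j).
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:mobius} to $f(K)=|K|\cdot\one[K\le Z]$. A subspace of codimension $j$ in $Z$ has $q^{s-2-j}$ elements and has codimension $j+2$ in $U$. Since $\binom{j+2}2=\binom j2+2j+1$, we get
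\[
  \alpha_U=\sum_{j=0}^{s-2}\binom{s-2}j_q(-1)^jq^{\binom{j+2}2}q^{s-2-j}
  =q^{s-1}\sum_{j=0}^{s-2}\binom{s-2}j_qq^{\binom j2}(-q)^j.
\]
Now use \eqref{eq:qbin} with $m=s-2$ and $T=-q$.
\end{proof}

\section{Proof of the upper bounds}

All three upper bounds follow from one construction.

\begin{theorem}\label{thm:construction}
Let $d\ge2$ and let $q\ge3$ be a prime power. Suppose that the integer $q\prod_{j=1}^{d-2}(q^j-1)$ is nonzero in $\F$. Then for all $n\ge1$,
\[
  \rho_\F(n,q+3)\ \le\ \rho_\F\ind{d-1}(n,q+3)\ \le\ 3q^d\,n^{1/d}.
\]
\end{theorem}

\subsection{Sketch of the proof}

By Lemma~\ref{lem:build}, we want a small space $V$ over which the available vectors span everything. A small example shows how the characteristic enters. Let $\Omega$ be the set of $y\in\{0,1\}^r$ of weight one, two or three, and let $V$ be spanned by the coordinate functions $y_1,\dots,y_r$. Among any three bits, at most one differs from the majority. So the majority of three $\{0,1\}$-valued members of $V$ is $3$-available, and its witnesses are its differences with those three members. The majority of $y_1,y_2,0$ is $y_1y_2$. The majority of $y_1,y_2,y_3$ is
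\[
  y_1y_2+y_1y_3+y_2y_3-2y_1y_2y_3.
\]
If $2\ne0$ in $\F$, then $V$ and such majorities span all multilinear monomials of degree one, two or three, and these form a basis of $\F^\Omega$. We obtain a $3$-PIR code with redundancy $r$ and $\binom r2+\binom r3$ information symbols.

To pass from degree three to degree $d$, we use parity checks that take more than two values. The coordinates are the $w\times d$ matrices $M$ over $\F_q$. A basic check fixes the value of $Mz$ for one vector $z$. With $b=q^w$, there are $b^d$ coordinates and $O(q^{d-1}b)$ basic checks.

Fix a matrix $A$. The vectors $z$ with $Mz=Az$ form a subspace $K$. Fix also a subspace $Z$ of codimension two. The number of points of $K$ in a given coset of $Z$ is a sum of basic checks. The key point is that all cosets of $Z$ that meet $K$ contain the \emph{same} number of points of $K$. The resulting cancellations make the function $|K|\cdot\one[K\le Z]$ available, with one witness for each of the $q+3$ subspaces of a plane.

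This function plays the role of the majority. Its top coefficient, in place of $-2$, is $q^{d-1}\prod_{j=1}^{d-2}(1-q^j)$. If $q$ is a primitive root modulo $p$, this is nonzero modulo $p$ exactly when $d\le p$.

\subsection{Full proof}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
Let $w$ be the least positive integer with $q^{wd}\ge2n$. Then $q^w\le q(2n)^{1/d}$. If $w=1$, then $n\le q^d$, and we store $q+3$ copies of each symbol. The redundancy is $(q+2)n\le 2q\cdot q^{d-1}n^{1/d}$, as required. From now on assume $w\ge2$.

Let $\Omega=\F_q^{w\times d}$. For $A\in\Omega$ and $U\le\F_q^d$, define $\chi_{U,A}\in\F^\Omega$ by
\[
  \chi_{U,A}(M)=\one[Mz=Az\text{ for all }z\in U].
\]
Let $V$ be the $\F$-span of all $\chi_{U,A}$ with $\dim U=1$. For each such $U$ there are $q^w$ distinct vectors $\chi_{U,A}$, and they sum to the all-ones vector. So $V$ also contains $\chi_{\{0\},A}$, and
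\begin{equation}\label{eq:dimV}
  \dim V\le\frac{q^d-1}{q-1}\cdot q^w\le\frac{q^{d+w}}{q-1}.
\end{equation}

Call $(A,U,Z)$ a \emph{frame} if $A\in\Omega$, $Z\le U\le\F_q^d$ and $\dim(U/Z)=2$. Given a frame, put
\[
  K(M)=\{z\in U:Mz=Az\}\le U\qquad(M\in\Omega).
\]
For each subspace $L$ with $Z\le L\le U$, define $a_L\in\F^\Omega$ by
\[
  a_L(M)=|K(M)\cap Z|\cdot\one[K(M)+Z=L],
\]
where the integer on the right is read in $\F$. There are $q+3$ such subspaces: $Z$, $U$, and $q+1$ intermediate subspaces $L_0,\dots,L_q$. The corresponding vectors have pairwise disjoint supports, because $M$ determines $K(M)+Z$. Let $\mathcal A$ be the set of the vectors $a_Z$ over all frames.

\begin{claim}\label{cl:available}
For every frame, $a_Z$ is $(q+3)$-available over $V$, with witnesses
\[
  a_Z,\quad q\,a_U,\quad -q\,a_{L_0},\ \dots,\ -q\,a_{L_q}.
\]
Each witness takes at most $d-1$ distinct nonzero values.
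\end{claim}
\begin{proof}
For $y\in U$ let $f_y=\sum_{z\in y+Z}\chi_{\F_qz,\,A}$. Then $f_y\in V$ and $f_y(M)=|K(M)\cap(y+Z)|$. This intersection is empty if $y\notin K(M)+Z$. Otherwise it is a coset of $K(M)\cap Z$. Therefore
\begin{equation}\label{eq:fy}
  f_y=\sum_{L:\ Z\le L\le U,\ y\in L}a_L.
\end{equation}
Take $y\in L_j\setminus Z$. The only subspaces in the sum are then $L_j$ and $U$, so $a_{L_j}\equiv-a_U\pmod V$. Next take $y=0$. Now all $q+3$ subspaces occur in \eqref{eq:fy}, so
\[
  0\equiv a_Z+\sum_{j=0}^qa_{L_j}+a_U\equiv a_Z-q\,a_U\pmod V.
\]
Thus all the listed vectors lie in $a_Z+V$, and we have seen that their supports are disjoint. Finally, $\dim Z\le d-2$, so $|K(M)\cap Z|$ is always one of $1,q,\dots,q^{d-2}$.
\end{proof}

\begin{claim}\label{cl:span}
$V$ and $\mathcal A$ together span $\F^\Omega$.
\end{claim}
\begin{proof}
Let $E$ be their span. We show by induction on $s=\dim U$ that $\chi_{U,A}\in E$ for all $U\le \F_q^d$ and $A\in\Omega$. For $s\le1$ these vectors lie in $V$.

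Let $2\le s\le d$, and complete $A,U$ to a frame $(A,U,Z)$. By definition, $a_Z(M)=|K(M)|\cdot\one[K(M)\le Z]$. A subspace $W\le U$ satisfies $W\le K(M)$ exactly when $\chi_{W,A}(M)=1$. So Lemma~\ref{lem:mobius} gives
\[
  a_Z=\sum_{W\le U}\alpha_W\,\chi_{W,A},\qquad \alpha_U=q^{s-1}\prod_{j=1}^{s-2}(1-q^j).
\]
The vector $a_Z$ lies in $E$, and so do the terms with $W\ne U$, by induction. Since $s\le d$, the hypothesis of the theorem gives $\alpha_U\ne0$ in $\F$. Hence $\chi_{U,A}\in E$.

For $U=\F_q^d$, the vectors $\chi_{U,A}$ are the standard basis of $\F^\Omega$.
\end{proof}

It remains to check the parameters. Since $w,d\ge2$, we have $w+d\le wd$. As $q\ge3$, \eqref{eq:dimV} gives $\dim V\le|\Omega|/2$, and so $|\Omega|-\dim V\ge n$. By Claims~\ref{cl:available} and~\ref{cl:span}, Lemma~\ref{lem:build} applies. It yields a $(q+3)$-PIR code whose chosen recovery vectors each take at most $d-1$ distinct nonzero values. Its redundancy is at most
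\[
  \dim V\le\tfrac32\,q^{d-1}q^w\le\tfrac32\,q^d(2n)^{1/d}\le3q^dn^{1/d}.\qedhere
\]
\end{proof}

We now choose $q$ and $d$. In each case $q\ge k\ge 3$, so a $(q+3)$-PIR code is also a $k$-PIR code.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
By Dirichlet's theorem on primes in arithmetic progressions, some prime $q_0\ne p$ has multiplicative order $p-1$ modulo $p$. Fix one, depending only on $p$. Let $q$ be the least number of the form $q_0^{1+m(p-1)}$, with $m\ge 0$, that is at least $k$. Then $q\le q_0^{p-1}k$ and $q\equiv q_0\pmod p$. So $p$ divides neither $q$ nor any $q^j-1$ with $1\le j\le p-2$. Theorem~\ref{thm:construction} with $d=p$ gives the bound, with $\kappa_p=3q_0^{p(p-1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Let $q$ be the power of two with $k\le q<2k$. The characteristic is not two, so $q\ne0$ in $\F$. Put $\tau=\sqrt{\log n/\log q}$ and $d=\lfloor\tau\rfloor+2$. If $1\le j\le d-2$, then $1\le j\le\tau\le\tau^2$, so $q^j\le n$. Hence $q^j-1$ is nonzero in $\F$, and Theorem~\ref{thm:construction} applies. We have $q^d\le q^{2+\tau}$ and $n^{1/d}\le n^{1/\tau}=q^\tau$. So the redundancy is at most
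\[
  3q^2q^{2\tau}=3q^2\cdot4^{\sqrt{\log n\log q}}\le12k^2\cdot4^{\sqrt{\log n\log(2k)}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:values}]
Apply Theorem~\ref{thm:construction} with $d=\nu+1$ and with $q$ the power of two satisfying $k\le q<2k$.
\end{proof}

\section{Proof of the lower bounds}

\subsection{Sketch of the proof}

Let $V=C^\perp$ have dimension $r$. Suppose that $a,a',a''$ are recovery vectors for the same symbol and have disjoint supports. Then $u=a-a'$ and $v=a-a''$ lie in $V$, and
\begin{equation}\label{eq:uv}
  u^{m}\,v=a^{m+1}\qquad\text{for every }m\ge1.
\end{equation}
In characteristic $p$, taking $p$-th powers of all coordinates preserves linear independence. So with $m=p-1$ we find $n$ independent vectors among the products of $p$ dual codewords. This gives $n\le r^p$.

For batch codes, we request each of $t$ symbols three times, as in \cite{LW21}. We define a $p$-linear form on $V$ whose values are linear polynomials in variables $Y_1,\dots,Y_n$. On the dual codewords that come from a batch, this form is diagonal, and its diagonal entries are the variables of the requested symbols. A $p$-dimensional permanent then extracts the product of these $t$ variables. All such permanents lie in a space of dimension at most $\binom{r+t-1}t^p$, which must therefore be at least $\binom nt$.

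\subsection{Full proof}

Call a set $S\subseteq[n]$ \emph{triply served} if $C$ serves the multiset containing each element of $S$ three times.

\begin{lemma}\label{lem:count}
Let $\F$ have characteristic $p>0$, let $C:\F^n\to\F^N$ be a linear code of redundancy $r$, and let $t\ge1$. At most $\binom{r+t-1}t^p$ sets of size $t$ are triply served. If at least one is, then $r\ge2t$.
\end{lemma}

\begin{proof}
Write $C(x)_j=\sum_{\ell=1}^ng_{\ell j}x_\ell$, and let $V=C^\perp$. For $j\in[N]$ define the linear polynomial $\lambda_j=\sum_{\ell=1}^ng_{\ell j}^pY_\ell\in\F[Y_1,\dots,Y_n]$. If $a$ is a recovery vector for $i$, then $\sum_jg_{\ell j}a_j=\one[\ell=i]$. Since the characteristic is $p$,
\begin{equation}\label{eq:frob}
  \sum_{j=1}^Na_j^p\,\lambda_j=\sum_{\ell=1}^n\Big(\sum_{j=1}^Ng_{\ell j}a_j\Big)^pY_\ell=Y_i.
\end{equation}
For $h\ind1,\dots,h\ind p\in V$, let
\[
  B(h\ind1,\dots,h\ind p)=\sum_{j=1}^N h\ind1_j\cdots h\ind p_j\,\lambda_j.
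\]
For an array $H=(h\ind{s,m})_{s\in[p],\,m\in[t]}$ of vectors in $V$, with $p$ rows and $t$ columns, let
\[
  P(H)=\sum_{\sigma_2,\dots,\sigma_p}\ \prod_{m=1}^tB\big(h\ind{1,m},h\ind{2,\sigma_2(m)},\dots,h\ind{p,\sigma_p(m)}\big),
\]
where $\sigma_2,\dots,\sigma_p$ range independently over the permutations of $[t]$.

\begin{claim}\label{cl:dim}
The polynomials $P(H)$ span a space of dimension at most $\binom{r+t-1}t^p$.
\end{claim}
\begin{proof}
$P$ is linear in each of the $pt$ entries of $H$. So it is enough to consider arrays with entries from a fixed basis of $V$. Also, $P$ is unchanged when the entries within one row are permuted. This is clear for rows $2,\dots,p$. If row $1$ is permuted by $\pi$, reindex the product by $\pi(m)$. This replaces each $\sigma_s$ by $\sigma_s\pi^{-1}$ and leaves the sum unchanged. Hence $P(H)$ depends only on the multiset of basis vectors in each row, and each row has $\binom{r+t-1}t$ possible multisets.
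\end{proof}

\begin{claim}\label{cl:monomial}
If $S=\{i_1,\dots,i_t\}$ is triply served, then $P(H)=Y_{i_1}\cdots Y_{i_t}$ for some $H$, and $r\ge2t$.
\end{claim}
\begin{proof}
By Lemma~\ref{lem:recovery}, there are $3t$ vectors $a\ind{m,0},a\ind{m,1},a\ind{m,2}$, for $m\in[t]$, with pairwise disjoint supports, where those with first index $m$ are recovery vectors for $i_m$. Put
\[
  u\ind m=a\ind{m,0}-a\ind{m,1},\qquad v\ind m=a\ind{m,0}-a\ind{m,2}.
\]
These $2t$ vectors lie in $V$. Recovery vectors are nonzero, so each of the $2t$ vectors has a nonzero coordinate at which the others vanish. Thus $r\ge2t$.

The supports of $u\ind m$ and $v\ind{m'}$ are disjoint when $m\ne m'$. So the product $u\ind{m_1}\cdots u\ind{m_{p-1}}v\ind{m_p}$ is zero unless $m_1=\dots=m_p$. When all these indices equal $m$, the product is $(a\ind{m,0})^p$ by \eqref{eq:uv}. By \eqref{eq:frob},
\[
  B\big(u\ind{m_1},\dots,u\ind{m_{p-1}},v\ind{m_p}\big)=
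  \begin{cases}Y_{i_m}&\text{if }m_1=\dots=m_p=m,\\ 0&\text{if the indices are not all equal.}\end{cases}
\]
Let the first $p-1$ rows of $H$ be $(u\ind1,\dots,u\ind t)$, and let the last row be $(v\ind1,\dots,v\ind t)$. The only nonzero term of $P(H)$ is the one in which every $\sigma_s$ is the identity, and it equals $Y_{i_1}\cdots Y_{i_t}$.
\end{proof}

Distinct sets $S$ give distinct monomials, which are linearly independent. The lemma now follows from Claims~\ref{cl:dim} and~\ref{cl:monomial}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
In a $k$-PIR code with $k\ge3$, all $n$ singletons are triply served. Lemma~\ref{lem:count} with $t=1$ gives $n\le r^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Let $t=\lfloor k/3\rfloor$, so that $k/5\le t\le n$. Every set of size $t$ is triply served. By Lemma~\ref{lem:count}, $r+t-1\le3r/2$ and
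\begin{equation}\label{eq:final}
  \Big(\frac nt\Big)^t\le\binom nt\le\binom{r+t-1}t^p\le\Big(\frac{3er}{2t}\Big)^{pt}.
\end{equation}
Taking $pt$-th roots gives
\[
  r\ge\frac2{3e}\,n^{1/p}t^{1-1/p}\ge\frac2{15e}\,n^{1/p}k^{1-1/p}\ge\frac1{21}\,n^{1/p}k^{1-1/p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:values}]
Let $V=C^\perp$ have dimension $r$. Fix $i\in[n]$, and let $a,a',a''$ be disjointly supported recovery vectors for $i$, where $a$ takes at most $\nu$ distinct nonzero values. Let $u=a-a'$ and $v=a-a''$. By interpolation, there is a polynomial $Q$ of degree at most $\nu-1$ with $Q(\beta)=1/\beta$ for every nonzero value $\beta$ of $a$. On $\supp(a)$ we have $u=v=a$, and elsewhere $uv=0$. Hence $a=uv\,Q(u)$.

So $a$ lies in the span of the products of $\nu+1$ vectors, each of which is in $V$ or is the all-ones vector. This span does not depend on $i$ and has dimension at most $(r+1)^{\nu+1}$. It contains a recovery vector for every $i$, so $n\le(r+1)^{\nu+1}$.
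\end{proof}

\begin{remark}[Sharpness of the count]\label{rem:tight}
Fix $p$ and let $1\le t\le n$. Suppose we ask only that a $(2e)^{-t}$ fraction of the sets of size $t$ be triply served. The computation \eqref{eq:final} still gives $r=\Omega(n^{1/p}t^{1-1/p})$, and this order is attained. Split $[n]$ into $t$ nearly equal blocks and encode each separately with a $3$-PIR code from Theorem~\ref{thm:main}. The redundancy is $O_p(t\,(n/t)^{1/p})$. Every set with one index in each block is triply served, and there are at least $(n/2t)^t\ge(2e)^{-t}\binom nt$ such sets.
\end{remark}

\begin{remark}[A bound for every field]\label{rem:log}
Over any field, $\rho_\F(n,3)\ge\log_3n$. It is enough to show that $|\Omega|\le3^{\dim V}$ whenever $V$ and the vectors that are $3$-available over $V$ span $\F^\Omega$. We use induction on $\dim V$. If $V=\F^\Omega$, the bound is clear. Otherwise some available vector lies outside $V$, so its three witnesses are nonzero. Split $\Omega$ into three parts, each containing the support of one witness. On each part, the difference of the other two witnesses vanishes, although it is a nonzero member of $V$. So the restriction of $V$ to that part has smaller dimension, and by induction the part has size at most $3^{\dim V-1}$.
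\end{remark}

\begin{thebibliography}{HKLW21}

\bibitem[AG21]{AG21}
O.~Alrabiah and V.~Guruswami.
\newblock Revisiting a lower bound on the redundancy of linear batch codes.
\newblock arXiv preprint, 2021.

\bibitem[AY17]{AY17}
H.~Asi and E.~Yaakobi.
\newblock Nearly optimal constructions of PIR and batch codes.
\newblock arXiv:1701.07206, 2017.

\bibitem[Del07]{Del07}
P.~Deligne.
\newblock La cat\'egorie des repr\'esentations du groupe sym\'etrique $S_t$, lorsque $t$ n'est pas un entier naturel.
\newblock In \emph{Algebraic Groups and Homogeneous Spaces}, Tata Institute of Fundamental Research, 2007.

\bibitem[FVY15]{FVY15}
A.~Fazeli, A.~Vardy, and E.~Yaakobi.
\newblock PIR with low storage overhead: Coding instead of replication.
\newblock arXiv:1505.06241, 2015.

\bibitem[Gas59]{Gas59}
W.~Gasch\"utz.
\newblock Die Eulersche Funktion endlicher aufl\"osbarer Gruppen.
\newblock \emph{Illinois Journal of Mathematics}, 3, 1959.

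\bibitem[HKLW21]{HKLW21}
J.~Hastings, A.~Kanne, R.~Li, and M.~Wootters.
\newblock Wedge-lifted codes.
\newblock In \emph{IEEE International Symposium on Information Theory}, 2021.

\bibitem[HL22]{HL22}
H.~D.~L. Hollmann and U.~Luha\"a\"ar.
\newblock Optimal possibly nonlinear 3-PIR codes of small size.
\newblock arXiv:2208.14552, 2022.

\bibitem[IKOS04]{IKOS04}
Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai.
\newblock Batch codes and their applications.
\newblock In \emph{36th ACM Symposium on Theory of Computing}, pages 262--271, 2004.

\bibitem[KE23]{KE23}
X.~Kong and O.~Elishco.
\newblock Bounds and constructions for generalized batch codes.
\newblock arXiv:2309.06806, 2023.

\bibitem[Kno07]{Kno07}
F.~Knop.
\newblock Tensor envelopes of regular categories.
\newblock \emph{Advances in Mathematics}, 214, 2007.

\bibitem[KVW22]{KVW22}
S.~R. Karingula, A.~Vardy, and M.~Wootters.
\newblock Lower bounds on the redundancy of linear codes with disjoint repair groups.
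\newblock In \emph{IEEE International Symposium on Information Theory}, 2022.

\bibitem[LW19]{LW19}
R.~Li and M.~Wootters.
\newblock Lifted multiplicity codes and the disjoint repair group property.
\newblock In \emph{APPROX/RANDOM}, 2019.

\bibitem[LW21]{LW21}
R.~Li and M.~Wootters.
\newblock Improved batch code lower bounds.
\newblock arXiv:2106.02163, 2021.

\bibitem[PV19]{PV19}
N.~Polyanskii and I.~Vorobyev.
\newblock Constructions of batch codes via finite geometry.
\newblock arXiv:1901.06741, 2019.

\bibitem[RV16]{RV16}
S.~Rao and A.~Vardy.
\newblock Lower bound on the redundancy of PIR codes.
\newblock arXiv:1605.01869, 2016.

\bibitem[Ska16]{Ska16}
V.~Skachek.
\newblock Batch and PIR codes and their connections to locally repairable codes.
\newblock arXiv:1611.09914, 2016.

\bibitem[Sta12]{Sta12}
R.~P. Stanley.
\newblock \emph{Enumerative Combinatorics, Volume 1}.
\newblock Cambridge University Press, second edition, 2012.

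\bibitem[VY16]{VY16}
A.~Vardy and E.~Yaakobi.
\newblock Constructions of batch codes with near-optimal redundancy.
\newblock In \emph{IEEE International Symposium on Information Theory}, 2016.

\bibitem[Woo16]{Woo16}
M.~Wootters.
\newblock Linear codes with disjoint repair groups.
\newblock Manuscript, 2016.

\end{thebibliography}
\end{document}
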